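# Small Goods Do Not Make EFx Cheap: Tight Nash Welfare Bounds under Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much Nash social welfare budget-constrained agents must give up for exact fairness when every good is small, in both cost and value. Without budgets, small goods make envy-freeness up to any good (EFx) almost free. With budgets, we construct instances with arbitrarily small goods in which every EFx allocation keeps at most a $1/2+O(1/\sqrt n)$ fraction of the optimum, where $n$ is the number of agents. This asymptotically matches the guarantee of $1/2$ known for arbitrary goods. For envy-freeness up to one good (EF1), we determine the best guarantee for every $n$. As the goods shrink, with $n$ fixed and the ratio of the budgets bounded, its worst-case value is exactly $\min_{1\le k\le n}(k/n)^{k/n}$, which tends to $e^{-1/e}\approx0.692$.

## 1 Introduction

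In the budget-feasible model of fair division, due to Wu et al. [13], each indivisible good has a cost, and each agent can only receive a bundle that fits her budget. Agents compare their bundles with the affordable subsets of other bundles, and goods may remain unallocated. Garbea, Gkatzelis and Tan [7] studied how much of the maximum Nash social welfare (NSW) a fair allocation can keep in this model. They obtained EFx allocations that keep a $\sqrt{1/2}$ fraction for two agents and a constant fraction for three. They also showed that $\sqrt{1/2}$ is optimal for two agents, even for EF1. They left open the cases of many agents and of divisible goods.

Constant guarantees are now available in both cases. A theorem of Barman and Suzuki [2] yields EFx allocations with half of the optimal NSW for any number of agents, which is best possible even without budgets [4]. For divisible goods, a theorem of Garg et al. [8] on competitive equilibria yields envy-free allocations with an $e^{-1/e}$ fraction of the optimum.

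The impossibility results in [2, 4, 7, 11] all rely on very large goods: a single good carries about half of an agent's value. It is natural to expect the loss to shrink with the goods. Without budgets it does, since Caragiannis et al. [4] showed that EFx is then compatible with almost optimal NSW. With budgets, one might at least expect to approach the guarantee for divisible goods. We show that this expectation is false for EFx and true for EF1.

**Our Results.** Call an instance $\varepsilon$-small if no good takes more than an $\varepsilon$ fraction of any agent's budget, or provides more than an $\varepsilon$ fraction of the best value she can afford. Let
$$\rho_n=\min_{k\in\{1,\dots,n\}}(k/n)^{k/n}.$$
Thus $\rho_2=\sqrt{1/2}$, $\rho_3=3^{-1/3}$, and $\rho_n\ge e^{-1/e}=\lim_n\rho_n$.

In Section 3 we construct, for every $\varepsilon>0$, an $\varepsilon$-small instance in which EFx allocations keep at most a $1/2+O(1/\sqrt n)$ fraction of the optimal NSW (Theorem 2). The budgets are within a factor of two, and each agent values each good either at its cost or at zero. The agents hardly compete: some EF1 allocation gives every agent almost the value she could get if she were alone. A simpler construction gives the bound $2^{-(n-1)/n}$ for *strong* EF$k$, for every fixed $k$ (Theorem 1). In this notion the $k$ goods are removed before the envious agent selects an affordable subset.

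In Section 4 we turn to EF1 as defined in [7, 13]. No guarantee above $\rho_n$ is possible, however small the goods are (Theorem 3). Conversely, exact EF1 is compatible with any fraction below $\rho_n$ once the goods are small enough, where the threshold depends on that fraction, on $n$, and on the ratio of the budgets (Theorem 4). So, although EF1 and EFx have the same price for two agents, their prices for small goods differ for every $n\ge14$.

The table shows the best guarantees, in the worst case over the number of agents and their budgets.

| | EF1 | EFx |
|---|---|---|
| No budgets, small goods | $1$ [5] | $1$ [4] |
| Budgets, arbitrary goods | at least $1/2$ [2], **at most $e^{-1/e}$** | $1/2$ [2, 4] |
| Budgets, small goods | **$e^{-1/e}$ (Theorems 3, 4)** | **$1/2$ (Theorem 2** and [2]**)** |

**Additional related work.** The closest result is that of Lim and Teh [11, Theorem 5.5], who show that strong EF1 can cost half of the NSW under nearly equal budgets. Feasible bundles in their instances have at most two goods, so the example does not apply to small goods or to $k\ge2$. It also does not bound EF1, which is free in their instances. Wu et al. [13] considered small costs, and showed that the maximum NSW allocation then approaches a $1/2$-approximation of EF1. Efficient algorithms for EF1 appear in [9, 11].

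Several of our ingredients have precedents. One unsatisfied agent limits all the others in the example of [4]. Exact subset sums, and families of agents that detect every large bundle, appear in the NP-hardness proofs of [11]. Setting a few goods aside in advance is an idea of [7]. The constant $e^{-1/e}$ for equilibria, and its tightness, are due to [8]. Our last step follows the fixed-point approach to rent division [6, 12] and its discrete versions [3, 10].

## 2 Preliminaries

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a finite set $M$ of goods. Good $g$ has cost $c(g)\ge0$. Agent $i$ has a budget $B_i>0$ and values $v_i(g)\ge0$. Costs and values are additive. A set $S$ is *feasible* for $i$ if $c(S)\le B_i$. We write $S_i^{\max}(Z)$ for a most valuable feasible subset of $Z$, and $v_i^{\max}(Z)$ for its value. The *monopoly value* $m_i=v_i^{\max}(M)$ is assumed to be positive. The *budget ratio* is $\max_iB_i/\min_iB_i$.

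An *allocation* $\mathbf X=(X_1,\dots,X_n)$ consists of disjoint sets, with $X_i$ feasible for $i$. Its Nash social welfare is $\mathrm{NSW}(\mathbf X)=(\prod_iv_i(X_i))^{1/n}$. It is *$\rho$-efficient* if this is at least $\rho$ times the maximum over all allocations.

**Definition 1 (EF1 and EFx [7]).** An allocation is *EF1* if, for all agents $i,j$ and every nonempty $S\subseteq X_j$ feasible for $i$, some $g\in S$ satisfies $v_i(X_i)\ge v_i(S\setminus\{g\})$. It is *EFx* if every $g\in S$ satisfies this inequality.

**Definition 2 (Strong EF$k$).** An allocation is *strongly EF$k$* if, for all $i,j$, some $T\subseteq X_j$ with $|T|\le k$ satisfies $v_i(X_i)\ge v_i^{\max}(X_j\setminus T)$.

**Definition 3.** An instance is *$\varepsilon$-small* if $c(g)\le\varepsilon B_i$ and $v_i(g)\le\varepsilon m_i$ for all $i$ and $g$.

Barman and Suzuki [2, Theorem 1.1] prove that any monotone subadditive valuations $u_i$ admit disjoint bundles $Y_1,\dots,Y_n$, with at least half of the optimal NSW, such that $u_i(Y_i)\ge u_i(Y_j\setminus\{g\})$ for all $i,j$ and $g\in Y_j$. Taking $u_i=v_i^{\max}$ and $X_i=S_i^{\max}(Y_i)$ gives a $1/2$-efficient allocation that is both EFx and strongly EF1. We use this only to see that the bounds of Section 3 are asymptotically tight.

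## 3 EFx Allocations for Instances with Small Goods

Our instances have two kinds of agents. An *owner* has budget 2 and values only her own pile of goods. An *inspector* has a budget of about 1 and values goods from the piles of all owners. Each pile has its own prime, and the costs in the pile are inverse powers of that prime.

An inspector can easily reach a value very close to 1. To reach exactly 1, however, she must take more than half of a single pile, and its owner would then envy her. She therefore stays just below 1 and objects to every bundle in which she can find an exact fit.

**Lemma 1.** *Let $q_1,\dots,q_n$ be distinct primes, and let each $a_j\ge0$ be a rational number whose denominator is a power of $q_j$. If $\sum_ja_j=1$, then $a_j=1$ for some $j$.*

*Proof.* The reduced denominator of $a_j=1-\sum_{h\ne j}a_h$ is both a power of $q_j$ and coprime to $q_j$. Hence every $a_j$ is a nonnegative integer. ∎

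For strong EF$k$, one inspector suffices.

**Theorem 1.** *For all $n\ge2$, $k\ge1$ and $\varepsilon,\delta>0$, there is an $\varepsilon$-small instance with $n$ agents and budgets in $\{1,2\}$ in which no strongly EF$k$ allocation is $(2^{-(n-1)/n}+\delta)$-efficient.*

*Proof.* Take large primes $q_1<\dots<q_n$. Agent $j<n$ has budget 2 and a pile $P_j$ of $2q_j-k-1$ goods. Agent $n$ has budget 1 and a pile $P_n$ of $q_n-1$ goods. Every good in $P_j$ costs $1/q_j$. Agent $j<n$ values the goods of $P_j$ at their cost and all other goods at zero. Agent $n$ values every good at its cost.

The instance is $\varepsilon$-small for large $q_1$. The NSW of the allocation $(P_1,\dots,P_n)$ tends to $2^{(n-1)/n}$ as $q_1\to\infty$.

Let $\mathbf X$ be strongly EF$k$, and suppose that $v_n(X_n)=1$. By Lemma 1, $X_n$ contains $q_j$ goods of $P_j$ for some $j<n$. Agent $j$ then holds at most $q_j-k-1$ goods of $P_j$. At least $q_j-k$ such goods remain in $X_n$ after any $k$ removals, and she can afford them, a contradiction. Hence $v_n(X_n)<1$.

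If some $j<n$ held $q_j+k$ goods of $P_j$, then after any $k$ removals agent $n$ would still find in $X_j$ a feasible set of value 1. Thus $v_j(X_j)<1+k/q_j$, and $\mathrm{NSW}(\mathbf X)<1+k/q_1$. Taking $q_1$ large completes the proof. ∎

This instance does not handle EFx. There the good is removed from the feasible set itself, which destroys the exact fit. We need every valuable bundle to contain an exact fit *together with* a much cheaper good. To force this, we divide each pile into levels of rapidly decreasing cost and use one inspector for each level after the first.

**Theorem 2.** *For all integers $n>s\ge1$ and all $\varepsilon,\delta>0$, there is an $\varepsilon$-small instance with $n$ agents, budget ratio at most 2, and $v_i(g)\in\{0,c(g)\}$, such that:*

1. *some EF1 allocation gives every agent $i$ a value of at least $(1-\delta)m_i$;*
2. *no EFx allocation is $\Big(\big(\tfrac{s+2}{2s+2}\big)^{1-s/n}+\delta\Big)$-efficient.*

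*For $s=\lfloor\sqrt n\rfloor$, the bound in part 2 is $\frac12+O(1/\sqrt n)+\delta$.*

*Proof.* Take large primes $q_1<\dots<q_n$, and let $\Pi=\prod_jq_j$ and $x=1/(s+1)$. Choose integers $1=t_0<t_1<\dots<t_s$ with $2^{t_\ell}>\Pi^{t_{\ell-1}}$. Each agent $j$ has a pile $P_j$, and a good of *level* $\ell$ in $P_j$ costs $q_j^{-t_\ell}$.

- Each agent $j\le n-s$ is an owner, with budget 2. Her pile has $\lfloor(1+x)q_j\rfloor-2$ goods of level 0, and $\lfloor xq_j^{t_\ell}\rfloor$ goods of each level $\ell=1,\dots,s$.
- For $\ell=1,\dots,s$, agent $i=n-s+\ell$ is the inspector of level $\ell$, with budget $1+2^{-t_\ell}$. Her pile has $q_i-1$ goods, all of level 0.

Every agent values her own pile at cost. The inspector of level $\ell$ also values at cost all goods of level below $\ell$ in the owners' piles. All other values are zero. The instance is $\varepsilon$-small for large $q_1$, and every owner $j$ satisfies
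$$2-\frac{s+3}{q_j}\le c(P_j)\le2-\frac2{q_j}.\tag{1}$$

The inspector of level $\ell$ values every set at an integer multiple of $\Pi^{-t_{\ell-1}}$, and her budget is less than $1+\Pi^{-t_{\ell-1}}$. Hence she values every feasible set at no more than 1.

*Part 1.* In $(P_1,\dots,P_n)$, the ratio of each agent's value to her budget tends to 1 as $q_1\to\infty$, and $m_i\le B_i$. To verify EF1, we only need to consider an inspector $i$ and a set $S\subseteq P_j$ feasible for her, where $j$ is an owner.

If $S$ contains a good of level 0, removing it leaves a value of at most $1-1/q_j<1-1/q_i=v_i(P_i)$. Otherwise $v_i(S)\le sx=1-x\le v_i(P_i)$, provided that $q_1\ge s+1$.

*Part 2.* Let $\mathbf X$ be EFx. We first show that every inspector has value below 1. If some inspector had value 1, then by Lemma 1 she would hold a set $S$ of cost 1 inside a single pile $P_j$. Inspectors' piles cost less than 1, so $j$ is an owner. The set $S$ is feasible for $j$, and by (1) any $g\in S$ gives
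$$v_j(X_j)\le1-\frac2{q_j}<1-\frac1{q_j}\le v_j(S\setminus\{g\}),$$
a contradiction.

Next we show that every owner $j$ has value below $1+x$. Suppose that $Y=X_j\cap P_j$ costs at least $1+x$, and let $g$ be a good of the highest level $\ell$ present in $Y$. Level 0 of $P_j$ costs less than $1+x$ in total, so $\ell\ge1$. Level $\ell$ costs at most $x$ in total, so the goods of $Y$ with level below $\ell$ cost at least 1.

Collect these goods in nonincreasing order of cost until their total first reaches 1. The number 1 and all earlier costs are integer multiples of the current cost, so the total cannot jump over 1. We obtain a set $S$ of cost exactly 1.

Since $c(g)\le2^{-t_\ell}$, the set $S\cup\{g\}\subseteq X_j$ is feasible for the inspector of level $\ell$. After $g$ is removed, she values it at 1. This exceeds her own value and contradicts EFx.

Thus $\mathrm{NSW}(\mathbf X)<(1+x)^{1-s/n}$, while the NSW of $(P_1,\dots,P_n)$ tends to $2^{1-s/n}$. Since $(1+x)/2=(s+2)/(2s+2)$, part 2 follows for large $q_1$. ∎

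The bound in part 2 persists if EFx only considers the removal of positively valued goods. It suffices to give the inspectors a tiny positive value for the goods they currently value at zero. The first step still shows that the goods an inspector originally valued contribute at most $1-\Pi^{-t_{\ell-1}}$, so her total stays below 1.

## 4 EF1 Allocations for Instances with Small Goods

EF1 is immune to the construction of Theorem 2, but it still has a price.

**Theorem 3.** *For all $n\ge2$ and $\varepsilon,\delta>0$, there is an $\varepsilon$-small instance with $n$ agents and budget ratio at most $n$ in which no EF1 allocation is $(\rho_n+\delta)$-efficient. If the goods need not be small, the same bound holds with equal budgets.*

*Proof.* Let $k<n$ attain the minimum defining $\rho_n$. Let $t$ be a large integer, and let $\beta=t^{-1/2}$. There are $k$ *rich* agents with budget $n$ and $n-k$ *poor* agents with budget $k$. Every good costs $1/t$. There are $knt$ common goods, each worth $1/t$ to everyone. Each poor agent also has $kt$ private goods, each worth $(1-\beta)/t$ to her and nothing to the others. The instance is $1/t$-small, and the optimal product of values is at least $n^k((1-\beta)k)^{n-k}$.

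In an EF1 allocation, let $a_i$ be the cost of the common goods held by agent $i$. A rich agent has value $a_i$, and a poor agent has value at most $k-\beta(k-a_i)\le k$. If $a_i<k$ for every rich agent, the product of values is at most $k^n$.

Otherwise some rich agent holds $kt$ common goods. Then EF1 gives every poor agent a value of at least $k-1/t$, which forces $a_i\ge k-\beta$. The rich agents are left with a total value of at most $k^2+n\beta$. By the AM–GM inequality, the product is at most $(k+n\beta)^kk^{n-k}$. As $t\to\infty$, the resulting bound on efficiency tends to $(k/n)^{k/n}$.

For the second statement, let all budgets be 1. Take $kt$ common goods of cost and value $1/t$. Give each of $n-k$ agents one private good, of cost 1 and value $k/n$. The optimal NSW is at least $(k/n)^{1-k/n}$.

If some agent holds her private good, she holds nothing else, and her EF1 condition limits every agent to a value of $k/n+1/t$. Otherwise the values sum to at most $k$. In both cases the NSW is at most $k/n+1/t$. ∎

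The rest of this section shows that $\rho_n$ is attainable in the limit of small goods. Rounding a market equilibrium directly gives only approximate fairness, and Theorem 2 shows that the step from approximate to exact fairness can be expensive. We therefore prepare, for each agent, a whole sequence of candidate bundles close to her equilibrium bundle. We call this sequence her *track*. A fixed-point argument then selects one bundle from each track.

> **Procedure 1: EF1 allocation for small goods**
>
> 1. Start from a maximum NSW allocation, and let each agent set aside a bounded number of goods.
> 2. Cut the remainder of each bundle into slices that look alike to every agent.
> 3. Find a market equilibrium in which the $n$ remainders are divisible goods, and use it to build the tracks.
> 4. Select one set from each track and match the sets to the agents.
> 5. Give each agent her best feasible subset of her set.

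Fix $n$, a bound $R\ge1$ on the budget ratio, and $\delta\in(0,1/2]$. Define, in this order,
$$\gamma=\frac{\delta}{2n},\qquad L=3n,\qquad d_\ell=\delta\Big(\frac\gamma2\Big)^{L-\ell}\quad(0\le\ell\le L),\qquad Q=\Big\lceil\frac{10n}{d_0}\Big\rceil,$$
$$\eta=\frac1{4nQ^2},\qquad D=\Big\lceil nQ\big((8nR/\eta+2)^2+1\big)\Big\rceil,\qquad K=2nQD+1.$$
Finally, choose $\varepsilon>0$ so that
$$\kappa:=n(L+1)K\varepsilon\le\min\{\eta/8,\ \delta(2n)^{-n}\}.\tag{2}$$
In particular, $\varepsilon\le D\varepsilon\le\kappa\le1/(8Q)$.

Consider an $\varepsilon$-small instance with budget ratio at most $R$. Scale costs and budgets so that the smallest budget is 1. Then $1\le B_i\le R$ and $c(g)\le\varepsilon$.

### 4.1 The Pre-Processing Step

Let $(O_1,\dots,O_n)$ be a maximum NSW allocation.

**Lemma 2.** *Every agent $i$ has $v_i(O_i)\ge(2n)^{-n}m_i$.*

*Proof.* Let the agents take turns, with $i$ picking her best remaining good of $S_i^{\max}(M)$, if there is one. Her $h$-th pick is worth at least as much as the $(hn)$-th best good of that set. She thus receives a value of at least $(m_i-(n-1)\varepsilon m_i)/n\ge m_i/(2n)$. Hence $\prod_i\big(v_i(O_i)/m_i\big)\ge(2n)^{-n}$, and every factor is at most 1. ∎

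Normalize so that $v_i(O_i)=1$. Then $v_i(g)\le(2n)^n\varepsilon$ for all $i$ and $g$. Discard the goods outside $\bigcup_jO_j$, so that from now on $c(M)\le nR$.

The *density order* of agent $i$ lists goods by nonincreasing $v_i(g)/c(g)$, with the goods of cost zero first. For $Z\subseteq M$ and $t\ge0$, let
$$F_i(Z,t)=c\big(\{g\in Z:v_i(g)\ge t\,c(g)\}\big).$$
Let $\mu_i$ be the largest $t\ge0$ with $F_i(M,t)\ge B_i$, or 0 if there is none. The *premium* of a good is $r_i(g)=\max\{0,v_i(g)-\mu_ic(g)\}$, extended additively to sets. The goods of positive premium cost less than $B_i$ in total. Summing over individual goods gives
$$v_i(Z)=r_i(Z)+\int_0^{\mu_i}F_i(Z,t)\,dt.\tag{3}$$

The premium may be concentrated on a few goods, in which case it cannot be divided evenly. We deal with this by running $(L+1)K$ rounds of round-robin. In each round, each agent $i$ sets aside a remaining good of largest $r_i$, if any good remains. We use the following notation:

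- $C_i^\ell$ is the set of goods that $i$ picks after round $\ell K$, for $0\le\ell\le L+1$;
- $G_j$ is what remains of $O_j$ at the end;
- $\sigma_i$ is the largest $r_i(g)$ over $g\in\bigcup_jG_j$, or 0 if this set is empty.

The set-aside goods cost at most $\kappa$ in total. By (2),
$$v_i(G_i)\ge1-\delta,\qquad\text{and}\qquad\sum_jF_i(G_j,t)\ge\frac12\quad\text{for }0<t\le\mu_i.\tag{4}$$

**Lemma 3.** *For all $i,j$ and $0\le\ell\le L$, we have $r_i(C_i^\ell)\ge r_i(C_j^{\ell+1})+2nQD\sigma_i$.*

*Proof.* For every $a\ge(\ell+1)K$, the pick of $i$ in round $a$ has at least as much premium for $i$ as the pick of $j$ in round $a+1$. In addition, $i$ collects a premium of at least $\sigma_i$ in each of the $K-1=2nQD$ rounds $\ell K+1,\dots,(\ell+1)K-1$. ∎

### 4.2 The Slicing Step

We first give a sufficient condition for EF1. Define
$$\Phi_i(Z)=r_i(Z)+\int_0^{\mu_i}\min\{B_i,F_i(Z,t)\}\,dt,$$
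$$\Phi_i^+(Z)=r_i(Z)+\int_0^{\mu_i}\min\{B_i,F_i(Z,t)+\varepsilon\}\,dt.$$
The first expression is the fractional knapsack value of $Z$, and the second slightly overestimates it.

A *quadrant* of agent $i$ is a set of the form
$$A_i(t,\theta)=\{g\in M:t\,c(g)\le v_i(g)\le\theta\},$$
where $\theta=\infty$ is allowed. A set $W$ is a *filler* for $i$ if $c(W\cap A)\ge\varepsilon$ for each of her quadrants $A$ with $c(A)\ge1/2$.

The next lemma is where EF1 and EFx part ways. With a filler, an agent's packing loss can be charged to the *most valuable* good of the set she envies.

**Lemma 4.** *Let $P,Y\subseteq M$.*

*(a) We have $v_i^{\max}(P)\ge(1-\varepsilon)\Phi_i(P)$.*

*(b) Suppose that $\Phi_i(P)\ge\Phi_i^+(Y)$, and let $W$ be a filler for $i$ disjoint from $P$. Then every nonempty $S\subseteq Y$ feasible for $i$ satisfies*
$$v_i^{\max}(P\cup W)\ge v_i(S)-\max_{g\in S}v_i(g).$$

*Proof.* If $P$ is feasible, then (3) gives $v_i(P)=\Phi_i(P)$ and $\Phi_i^+(Y)\ge v_i(S)$, so both claims hold.

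Otherwise, let $P'$ be the longest feasible prefix of $P$ in the density order, and let $h=B_i-c(P')<\varepsilon$. This prefix contains every good of $P$ with positive premium, and
$$F_i(P',t)=\min\{B_i-h,F_i(P,t)\}.$$
The right-hand side is at least $(1-\varepsilon)\min\{B_i,F_i(P,t)\}$, which proves (a). It is also at least $\min\{B_i,F_i(P,t)\}-h$, so $v_i(P')\ge\Phi_i(P)-h\mu_i$.

For (b), let $\theta=\max_{g\in S}v_i(g)$. Let $\tau$ be the largest $t\in[0,\mu_i]$ with $F_i(S,t)\ge1/2$, or 0 if there is none. The integrand of $\Phi_i^+(Y)$ is always at least $F_i(S,t)$. For $t>\tau$ it is at least $F_i(S,t)+\varepsilon$, because $1/2+\varepsilon\le B_i$. Therefore $\Phi_i^+(Y)\ge v_i(S)+\varepsilon(\mu_i-\tau)$, and
$$v_i(P')\ge v_i(S)+\varepsilon(\mu_i-\tau)-h\mu_i\ge v_i(S)-h\tau.$$

If $\tau=0$, we are done. Otherwise the quadrant $A=A_i(\tau,\theta)$ costs at least $F_i(S,\tau)\ge1/2$, so $c(W\cap A)\ge\varepsilon>h$. Add goods of $W\cap A$ to $P'$ until the first one that does not fit. Counting that good, they cost more than $h$ and so are worth at least $h\tau$. The good that does not fit is worth at most $\theta$. The resulting feasible set is therefore worth at least $v_i(S)-\theta$. ∎

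**Lemma 5.** *Each $G_j$ can be partitioned into $Q$ possibly empty slices such that every slice $H$, every agent $i$ and every quadrant $A$ of $i$ satisfy*
$$\Big|c(H\cap A)-\frac{c(G_j\cap A)}Q\Big|\le\eta\qquad\text{and}\qquad\Big|r_i(H)-\frac{r_i(G_j)}Q\Big|\le D\sigma_i.$$

*Proof.* For each agent, list $M$ once in density order and once by nondecreasing value. Since $\varepsilon\le\eta/8$, we can cut each list into consecutive blocks of cost at most $\eta/4$, all but the last of cost at least $\eta/8$.

Call a set *aligned* if it is the intersection of two prefixes that end at block boundaries, one from each list of the same agent. There are at most $n(8nR/\eta+2)^2$ aligned sets. Every quadrant is an intersection of two prefixes, so it consists of an aligned set and a remainder of cost at most $\eta/2$.

Consider the additive functions $r_1,\dots,r_n$ and $c(\,\cdot\cap A')$ for aligned $A'$. Take the polytope of fractional partitions of $G_j$ into $Q$ parts in which every part receives exactly a $1/Q$ share of each of these functions. It contains the uniform partition. Apart from nonnegativity, it is defined by one equation per good and at most $D$ further equations.

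A vertex thus has at most $|G_j|+D$ positive coordinates, so it splits at most $D$ goods. Assign these goods arbitrarily. This creates an error of at most $D\sigma_i$ for $r_i$, and of at most $D\varepsilon\le\eta/2$ for each aligned set. The remainder of a quadrant adds an error of at most $\eta/2$. ∎

We now regard $G_1,\dots,G_n$ as divisible goods. For $y\in\mathbb R^n_{\ge0}$, let
$$U_i(y)=\sum_jy_jr_i(G_j)+\int_0^{\mu_i}\min\Big\{B_i,\sum_jy_jF_i(G_j,t)\Big\}\,dt.$$
This function is continuous, concave and nondecreasing.

A set $Z\subseteq\bigcup_jG_j$ *represents* $y$ if, for each $j$, the set $Z\cap G_j$ contains at least $Qy_j+2$ slices and is covered by at most $Qy_j+4$ slices. We write $\mathbf 1$ for the all-ones vector.

**Lemma 6.** *Let $Z$ represent $y$, let $C$ be a set of set-aside goods, and let $i$ be any agent. Then $Z\cup C$ contains a filler $W$ for $i$ and a set $P$ disjoint from $W$ such that*
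$$\Phi_i(P)\ge U_i(y)+r_i(C)-nQD\sigma_i.$$
*Moreover,*
$$\Phi_i^+(Z\cup C)\le U_i\big(y+\tfrac5Q\mathbf 1\big)+r_i(C)+nQD\sigma_i.$$

*Proof.* Let $W$ consist of one slice of each $G_j$, chosen inside $Z$. If a quadrant $A$ costs at least $1/2$, then
$$c(W\cap A)\ge\frac{1/2-\kappa}Q-n\eta\ge\frac1{8Q}\ge\varepsilon,$$
so $W$ is a filler.

Let $P$ consist of $C$ and all other slices contained in $Z$. There are $nQ$ slices in all, and $nQ\eta=1/(4Q)$. For $0<t\le\mu_i$, Lemma 5 and (4) give
$$F_i(P,t)\ge\sum_j\Big(y_j+\frac1Q\Big)F_i(G_j,t)-\frac1{4Q}\ge\sum_jy_jF_i(G_j,t),$$
$$F_i(Z\cup C,t)+\varepsilon\le\sum_j\Big(y_j+\frac4Q\Big)F_i(G_j,t)+\frac1{4Q}+\kappa+\varepsilon\le\sum_j\Big(y_j+\frac5Q\Big)F_i(G_j,t).$$
These inequalities bound the integrals. For the premiums, Lemma 5 gives a total error of at most $nQD\sigma_i$ over any collection of slices. ∎

### 4.3 The Market and the Tracks

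**Lemma 7.** *There are prices $p\in\mathbb R^n_{\ge0}$ with $\sum_jp_j=n/(1-\delta)$, and vectors $x_1,\dots,x_n$ with $\sum_ix_i\le(1-\delta)\mathbf 1$, such that each $x_i$ maximizes $U_i$ over $\{y\in[0,1]^n:p\cdot y\le1\}$.*

*Proof.* This is the standard existence argument for equilibria. Map $(p,x_1,\dots,x_n)$ to the set of tuples $(p',x_1',\dots,x_n')$ in which each $x_i'$ is optimal at prices $p$, and $p'$ maximizes $p'\cdot\sum_ix_i$ over the price simplex.

The affordable sets vary continuously with $p$, because the zero vector is strictly affordable. The map therefore has a closed graph and nonempty convex values, and Kakutani's theorem gives a fixed point. At that point,
$$\frac n{1-\delta}\max_j\sum_ix_{ij}=p\cdot\sum_ix_i\le n.\qquad∎$$

Let $V_i(b)=\max\{U_i(y):y\in[0,1]^n,\ p\cdot y\le b\}$. For $0\le\ell\le L$, let $z_i^\ell$ attain $V_i(1-d_\ell)$, and put
$$y_i^\ell=(1-\gamma)x_i+\gamma z_i^\ell.$$
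The numbers $d_\ell$ increase with $\ell$, and $U_i$ is concave. Hence every $y$ on the segment $[y_i^\ell,y_i^{\ell+1}]$ satisfies
$$U_i(y)\ge V_i(1-d_{\ell+1}),\qquad p\cdot y\le1-\gamma d_\ell,\qquad y\le x_i+\gamma\mathbf 1.\tag{5}$$

Reserve $\lceil Q(x_{ij}+\gamma)\rceil+2$ slices of $G_j$ for agent $i$. The reservations can be made disjoint, since they total at most $Q(1-\delta/2)+3n\le Q$ slices of each $G_j$. For $y\le x_i+\gamma\mathbf 1$, let $Z_i(y)$ consist of the first $\lceil Qy_j\rceil+2$ slices reserved for $i$ in each $G_j$.

The *track* of agent $i$ is a finite sequence of sets, divided into *phases* $0,\dots,L-1$. Phase $\ell$ begins with the entry $Z_i(y_i^\ell)\cup C_i^\ell$ and proceeds one good at a time:

1. Remove the goods of $C_i^\ell\setminus C_i^{\ell+1}$.
2. Traverse the segment from $y_i^\ell$ to $y_i^{\ell+1}$ in $Q$ equal steps. For a step from $y$ to $y'$, first add the goods of $Z_i(y')\setminus Z_i(y)$, and then remove those of $Z_i(y)\setminus Z_i(y')$.

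Consecutive entries differ in at most one good, and entries of different tracks are disjoint. Each step changes every coordinate of $y$ by at most $1/Q$. So every entry of phase $\ell$ has the form $Z\cup C$, where $Z$ represents a point of $[y_i^\ell,y_i^{\ell+1}]$ and $C_i^{\ell+1}\subseteq C\subseteq C_i^\ell$.

**Lemma 8.** *Let $T$ be an entry of phase $\ell$ on the track of agent $i$.*

*(a) We have $v_i^{\max}(T)\ge(1-\delta)^3/\max\{1,p_i\}$.*

*(b) Let $T'$ be an entry of phase at least $\ell+2$ on any track. Then every nonempty $S\subseteq T'$ feasible for $i$ contains a good $g$ with $v_i^{\max}(T)\ge v_i(S\setminus\{g\})$.*

*Proof.* Write $T=Z\cup C$ as above, with $Z$ representing $y$. Take $P,W\subseteq T$ from Lemma 6.

(a) Lemma 3 gives $r_i(C)\ge2nQD\sigma_i$, so $\Phi_i(P)\ge U_i(y)\ge V_i(1-\delta)$. With money $1-\delta$, the agent can buy the fraction $f=(1-\delta)/\max\{1,p_i\}$ of $G_i$. Since $c(G_i)\le B_i$, equations (3) and (4) show that this purchase has utility $f\,v_i(G_i)\ge f(1-\delta)$. The claim follows from Lemma 4(a) and $\varepsilon\le\delta$.

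(b) Let $T'=Z'\cup C'$ lie on track $j$, with $Z'$ representing $y'$. The vector $y'+\frac5Q\mathbf 1$ belongs to $[0,1]^n$, because $1-\delta+\gamma+5/Q\le1$. By (5) and $\sum_jp_j\le2n$, its price is at most
$$1-\gamma d_{\ell+2}+\frac{10n}Q\le1-2d_{\ell+1}+d_0\le1-d_{\ell+1}.$$
Therefore
$$U_i\big(y'+\tfrac5Q\mathbf 1\big)\le V_i(1-d_{\ell+1})\le U_i(y).$$
Also $C\supseteq C_i^{\ell+1}$ and $C'\subseteq C_j^{\ell+2}$, so Lemma 3 gives $r_i(C)\ge r_i(C')+2nQD\sigma_i$. The two bounds of Lemma 6 now yield $\Phi_i(P)\ge\Phi_i^+(T')$, and Lemma 4(b) applies. ∎

### 4.4 The Matching Step

By Lemma 8, an agent can ignore tracks whose phase is well beyond that of her own. This is the boundary condition that our fixed-point argument needs.

**Lemma 9.** *There is an EF1 allocation $\mathbf X$ in which every agent $i$ has $v_i(X_i)\ge v_i^{\max}(T)$ for some entry $T$ of her own track.*

*Proof.* Write track $j$ as $T_j(0),\dots,T_j(w_j)$, and let $\mathrm{ph}_j(\cdot)$ denote the phase of an index. At an integer point $b$ of the box $\prod_j[0,w_j]$, agent $i$ *considers* track $j$ if
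$$\mathrm{ph}_j(b_j)\le\mathrm{ph}_i(b_i)+2.$$
In particular, she considers her own track. She *chooses* a considered track that maximizes $v_i^{\max}(T_j(b_j))$, with ties broken in a fixed way.

For any point $a$ of the box, round each coordinate independently to $\lfloor a_j\rfloor$ or $\lceil a_j\rceil$, with mean $a_j$. Let $\pi_{ij}(a)$ be the probability that $i$ chooses $j$ at the rounded point, and let $\Delta_j(a)=\sum_i\pi_{ij}(a)$. These functions are continuous, and $\sum_j\Delta_j(a)=n$.

Consider the map that replaces each $a_j$ by the projection of $a_j+\Delta_j(a)-1$ onto $[0,w_j]$. By Brouwer's theorem it has a fixed point $a$. At this point, $\Delta_j<1$ implies $a_j=0$, and $\Delta_j>1$ implies $a_j=w_j$.

We claim that $\Delta_j=1$ for every $j$. Otherwise both strict inequalities occur, so the $n$ numbers $\lambda_j=\mathrm{ph}_j(\lfloor a_j\rfloor)$ include both 0 and $L-1=3n-1$. In sorted order, two consecutive ones then differ by at least 4. Let $J$ be the set of indices below such a gap.

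Rounding gives track $j$ the phase $\lambda_j$ or $\lambda_j+1$. So the agents in $J$ only ever consider tracks in $J$, and $\sum_{j\in J}\Delta_j\ge|J|$. But $J$ contains an index with $\Delta_j<1$ and none with $\Delta_j>1$. This contradiction proves the claim.

The matrix $(\pi_{ij}(a))$ is thus doubly stochastic. By Birkhoff's theorem, there is a permutation $\varphi$ such that each agent $i$ chooses track $\varphi(i)$ at some rounding $b^i$ of $a$. Let $Y_j$ be the larger of the two nested sets $T_j(\lfloor a_j\rfloor)$ and $T_j(\lceil a_j\rceil)$, and put
$$X_i=S_i^{\max}(Y_{\varphi(i)}).$$
This is an allocation. It satisfies $v_i(X_i)\ge v_i^{\max}(T_j(b^i_j))$ for every track $j$ that $i$ considers at $b^i$, including her own.

To verify EF1, let $S\subseteq Y_j$ be nonempty and feasible for $i$.

- Suppose that $i$ considers $j$ at $b^i$. At most one good of $Y_j$ lies outside $T_j(b^i_j)$, so $S\setminus\{g\}\subseteq T_j(b^i_j)$ for some $g\in S$. Hence $v_i(X_i)\ge v_i(S\setminus\{g\})$.
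- Otherwise $\mathrm{ph}_j(b^i_j)\ge\mathrm{ph}_i(b^i_i)+3$. Then $Y_j$ is an entry of phase at least $\mathrm{ph}_i(b^i_i)+2$, and Lemma 8(b) with $T=T_i(b^i_i)$ provides the required good. ∎

We can now match the bound of Theorem 3.

**Theorem 4.** *For all $n\ge2$, $R\ge1$ and $\delta\in(0,1/2]$, there is an $\varepsilon>0$ such that every $\varepsilon$-small instance with $n$ agents and budget ratio at most $R$ has an EF1 allocation that is $(1-\delta)^4\rho_n$-efficient.*

*Proof.* Choose $\varepsilon$ as in (2), and take the allocation of Lemma 9. Let $k$ be the number of prices above 1. The prices sum to $n/(1-\delta)>n$, so $k\ge1$. The AM–GM inequality gives
$$\prod_i\max\{1,p_i\}\le\Big(\frac n{(1-\delta)k}\Big)^k\le\big((1-\delta)\rho_n\big)^{-n}.$$
By Lemma 8(a), $\mathrm{NSW}(\mathbf X)\ge(1-\delta)^4\rho_n$. The optimal NSW is 1 by normalization. ∎

The allocation can also be made free of envy toward the unallocated goods, by the usual swaps [1]. While some agent prefers a feasible set of unallocated goods to her bundle, take an inclusion-minimal such set over all agents, and give it to an agent who can afford it and prefers it, in place of her bundle. Each swap preserves EF1, raises one value and lowers none.

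For $n\ge14$, Theorem 2 with $s=3$ bounds the guarantee of EFx by $(5/8)^{1-3/n}<e^{-1/e}\le\rho_n$. This is the separation stated in the introduction.

## 5 Conclusion and Open Problems

Under budgets, small goods raise the guarantee for EF1 to $e^{-1/e}$, the constant that competitive equilibria achieve for divisible goods, and no further. For EFx and strong EF$k$, they bring no improvement over $1/2$ in the worst case over the number of agents.

The main remaining question concerns EF1 with goods of arbitrary size. The best guarantee lies between $1/2$ and $e^{-1/e}$, and we do not know whether $\rho_n$ is always attainable. Theorem 4 is an existence result, and its threshold $\varepsilon$ deteriorates quickly with $n$. It would be useful to find a threshold independent of $n$ and $R$, together with an efficient procedure. Finally, Theorem 2 is tight only as $n$ grows, and the exact price of EFx for small goods remains open for each fixed $n\ge3$.
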